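\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Near-Optimal Regret for Online Updates of H\"older-Smooth
Models in Bandwidth-Limited Networked Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies online identification of a networked system whose
output is modeled as an average of nonlinear local maps. Each sub-system
sees its own input and the common output, and each link carries $B$ bits per
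step. Khatana, Chang and Wang stated an $O(\sqrt T)$ regret bound for convex
Lipschitz maps. We lower the exponent for bounded maps on compact parameter
cubes and bounded outputs, with the data fixed in advance. Our algorithm is
randomized and predicts with a saturated average of local models that need
not belong to the parametric family. Let $d$ be the second largest local
parameter dimension. For maps of H\"older smoothness $s\ge1$ in the parameter,
convex or not, the expected square-loss regret is
$O\big((1+\sqrt T(BT)^{-s/d})\ln^6T\big)$ on every fixed connected network,
whatever the input dimension. A lower bound, which uses high-dimensional
inputs, matches this up to the logarithmic factor. For $s\ge2$ it holds even
for convex maps. For convex Lipschitz maps the upper bound holds with
$3/(2d)$ in place of $s/d$ and the lower bound with $2/d$, so a gap remains
for that class.
\\[1ex]
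\textit{keywords}: Model identification, networked systems, online
optimization, minimax regret, communication constraints.
\end{abstract}

\section{Introduction}
Prediction and control of a networked system rely on a model that relates
the inputs of its sub-systems to a common output. When no single sub-system
sees all the inputs, the accuracy of such a model depends on how much the
sub-systems can tell each other. We quantify this dependence for the model
\begin{align}\label{eq:model}
 y_\theta(t)=\frac1N\sum_{i=1}^N\phi_i(u_i(t),\theta_i),
 \qquad \theta=[\theta_1;\dots;\theta_N].
\end{align}
Sub-system $i$ holds the map $\phi_i$ and the input $u_i(t)$, and a
measurement $y(t)$ is broadcast to all sub-systems. The network forms an
estimate $\widehat y(t)$ before the measurement arrives. Its regret is
\begin{align}\label{eq:regret}
 \rc_T:=\sum_{t=1}^T\|\widehat y(t)-y(t)\|^2
 -\min_\theta\sum_{t=1}^T\|y_\theta(t)-y(t)\|^2 .
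\end{align}
Given \eqref{eq:model} and \eqref{eq:regret}, we ask how small $\rc_T$ can be
when the maps are nonlinear and the links have finite capacity.

\subsection{Literature Review}
Khatana, Chang and Wang \cite{kcw} introduced this update problem for
predictive control. They run online gradient descent on a surrogate of the
squared error, and their Theorem~1 states $O(\sqrt T)$ regret for convex
Lipschitz $\phi_i$. Its proof uses convexity of the loss. That property holds
for affine maps but does not follow from convexity of $\phi_i$. For example,
gradient descent on $(\max\{\theta,0\}-1)^2$ never leaves $\theta=-1$. For
nonlinear Lipschitz maps, regret $O(\sqrt{T\ln T})$ can be recovered by
sharing the residual and running exponentiated gradient \cite{kw} on each
local parameter grid. If all data are pooled, the aggregating algorithm
\cite{vovk} on the joint grid has regret $O(\ln T)$.

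Decentralized online regression usually splits the \emph{samples} among the
agents \cite{yps}. In that setting Qiu, Zhang and Wan \cite{qzw} recently
obtained $O(\ln^2T)$ regret for exp-concave losses and for linear regression.
Trade-offs between communication and regret are known for convex losses
\cite{hhe} and for expert advice \cite{wz}. Problem \eqref{eq:regret} instead
splits the \emph{features}, and its loss is not convex in $\theta$. Learning
from split features by exchanging predictions is studied in
\cite{collina,krr,bateni}. We know of no earlier bound below $\sqrt T$ for the
classes considered here with message sizes independent of the input
dimension.

The contributions of this article are the following. They concern bounded
data fixed in advance, compact parameter cubes, and the algorithms of
Section~\ref{sec:frame}. Throughout, $d$ is the second largest local
parameter dimension.
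\begin{enumerate}
\item For convex Lipschitz maps, the class of \cite{kcw}, we obtain expected
regret
\[O\big((1+\sqrt T(BT)^{-3/(2d)})\ln^6T\big).\]
This is polynomially smaller than $\sqrt T$ for every $d$, and it is
$O(\ln^6T)$ for $d\le3$, even with one bit per link and step.
\item For maps of H\"older smoothness $s\ge1$, without convexity, we obtain
\[O\big((1+\sqrt T(BT)^{-s/d})\ln^6T\big).\]
\item We show that the second bound is optimal up to the logarithmic factor
when the input dimension is unrestricted. For $s\ge2$ this remains true for
convex maps. In particular, for fixed $B$ and $d\ge5$, the logarithmic regret
of pooled data cannot be attained for convex Lipschitz maps.
\end{enumerate}

Several ingredients come from earlier work. We use exponential weights with
a second-order correction \cite{cms,kve}, random-sign sketches \cite{ams},
and interleaved copies to absorb delay \cite{wo}. Our residual correction is
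a form of defensive forecasting \cite{vts}, as used for online
multicalibration and multiaccuracy \cite{gupta,nr}. The lower bound hides one
informative coordinate, as in \cite{shamir}, and uses the cut-and-paste
argument of \cite{bjks}. The new step is to use the correction to keep
unreported changes in the weights small. One agent can then sample from the
current joint weights using only old, compressed reports and a few queries.

The results concern information, and the algorithm is not computationally
practical. It keeps a weight for each point of a joint parameter grid, and
the agents store their past inputs. The guarantee does not cover inputs that
react to the algorithm's own random draws.

Section~\ref{sec:frame} gives the framework. Section~\ref{sec:reform}
reduces the problem to a protocol with a hub. Section~\ref{sec:alg} presents
the algorithm and its analysis, and Section~\ref{sec:lower} proves the lower
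bound. Sections~\ref{sec:example} and~\ref{sec:concl} contain an example and
concluding remarks.

\subsection{Definition and Notations}
The Euclidean norm is $\|\cdot\|$, and $\sat_a$ is the coordinatewise
projection onto $[-a,a]$. For a sequence $h$ and an index set $I$, let
$\|h\|_I^2=\sum_{t\in I}h_t^2$. For a finitely supported signed measure
$\lambda$ and a function $a$, let $\ip{\lambda}{a}=\sum_\xi\lambda(\xi)a(\xi)$.

Let $s\ge1$ and $q=\lceil s\rceil-1$. A function is \emph{$(s,L)$-H\"older} if
its partial derivatives of orders $1,\dots,q$ are bounded by $L$ and those of
order $q$ are H\"older continuous with exponent $s-q$ and constant $L$. Thus
$s=1$ means $L$-Lipschitz.

We take $T\ge3$ and write $\Lambda=\ln T$. The positive constants $c$ and $C$
may change from line to line. They, and the constants in $O(\cdot)$, depend
only on $N$, $s$, $L$ and the parameter and output dimensions.

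\section{Agent Based System Framework}\label{sec:frame}
There are $N\ge2$ agents on a connected undirected graph. Agent $i$ has an
arbitrary input set $\mathcal U_i$, the parameter set $\Theta_i=[0,1]^{d_i}$,
and a map $\phi_i:\mathcal U_i\times\Theta_i\to\R^{d_y}$. Number the agents so
that $d_1\ge\dots\ge d_N\ge1$, and put $d:=d_2$. We call agent $1$ the
\emph{hub}. The minimum in \eqref{eq:regret} is over $\prod_i\Theta_i$.

An algorithm may be randomized, and it proceeds as follows at step $t$.
\begin{enumerate}
\item Each agent $i$ chooses a local model
$\psi_{i,t}:\mathcal U_i\to\R^{d_y}$ from what it has seen so far.
\item Agent $i$ sees $u_i(t)$. The estimate of the network is
\begin{align}\label{eq:estimate}
 \widehat y(t)=\sat_1\Big(\frac1N\sum_{i=1}^N\psi_{i,t}(u_i(t))\Big).
\end{align}
\item All agents see $y(t)$. Each sends $B\ge1$ bits to each neighbor.
\end{enumerate}
The graph, the dimensions, $T$, $B$ and the regularity class are known to
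all agents. Our algorithm does not require any agent to know another agent's
map.

\begin{remark}
Local models outside the parametric family are needed to go below $\sqrt T$.
Let $x=2\theta_{1,1}-1$, $\phi_1(0,\theta_1)=|x|$ and $\phi_1(1,\theta_1)=x$,
and let the other maps vanish. Draw $u_1(t)$ uniformly from $\{0,1\}$. Let
$Ny(t)$ be $1$ if $u_1(t)=0$ and a fair sign otherwise. Any $x$ chosen before
the step has expected loss $((1-|x|)^2+x^2+1)/(2N^2)\ge3/(4N^2)$, with
equality at $x=\pm1/2$. The better of these two values in hindsight gains
$N^{-1}\E|\sum_{t:u_1(t)=1}y(t)|\ge c\sqrt T$ over that level.
\end{remark}

\section{Model Update Problem and the Distributed Reformulation}
\label{sec:reform}
We work under two assumptions.

\begin{assmp}\label{as:data}
The sequence $(u(t),y(t))_{t\le T}$ is arbitrary but fixed in advance. The
measurements and the values of all $\phi_i$ lie in $[-1,1]^{d_y}$.
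\end{assmp}

\begin{assmp}\label{as:class}
One of the following holds.
\begin{itemize}
\item[(H)] Every coordinate of every $\phi_i(u,\cdot)$ is $(s,L)$-H\"older.
In this case put $\alpha=s/d$.
\item[(C)] Every coordinate of every $\phi_i(u,\cdot)$ is convex and
$L$-Lipschitz. In this case put $\alpha=3/(2d)$.
\end{itemize}
\end{assmp}

No parameter is assumed to fit the data exactly. Define
$\omega:=1+\sqrt T(BT)^{-\alpha}$. Since $\tau^{1/2-\alpha}$ is monotone in
$\tau$,
\begin{align}\label{eq:omega}
 \sqrt\tau\,(B\tau)^{-\alpha}\le\omega\qquad(1\le\tau\le T).
\end{align}

We first remove the graph from the problem. A \emph{packet} is a message of at
most $B$ bits between the hub and any other agent. An
\emph{$(n,Q)$-protocol} treats the case $d_y=1$ over at most $T$ rounds,
grouped into consecutive blocks $I_1,I_2,\dots$ of $n$ rounds. It uses the
estimate \eqref{eq:estimate}. It exchanges at most $Qn$ packets before each
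block and at most $Q$ packets after each round, interactively and without
delay. Its \emph{excess loss against $\theta$} is its total squared error
minus that of $y_\theta$.

\begin{lemma}[From protocols to networks]\label{lem:network}
Let $Q\ge\Lambda$. Suppose that an $(n,Q)$-protocol has expected excess loss
at most $\rho$ against every $\theta$, on every fixed sequence of at most $T$
rounds. Then some network algorithm has $\E\rc_T\le CQ(\rho+n)$.
\end{lemma}
\begin{proof}
Cut time into slots of $M=\lceil C_1Q\rceil$ steps, where $C_1$ is a large
constant. We may assume $M\le T$. Use the zero model in the first $n$ slots
and in a final incomplete slot, at a cost of $O(nM)$. Number the other slots
$j=0,1,\dots$. For each output coordinate run four copies of the protocol,
and assign slot $j$ to the copy with label
$(j\bmod2,\lfloor j/(2n)\rfloor\bmod2)$.

Throughout a slot, the agents use the current local models of its copy. After
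the slot, the hub announces a uniformly random step of it. The data of that
step form the copy's next round.

Each copy has one free slot after every round and at least $n$ further free
slots before every block. A packet reaches its destination in at most $N$
steps, and the $4d_y$ copies use the links in turn. For large $C_1$, one slot
therefore lets every copy deliver $Q$ packets and the announcement. So all
exchanges finish in time.

Let $\theta^\star$ attain the minimum in \eqref{eq:regret}; it is not random.
The models used in a slot are independent of the step drawn from that slot.
Hence the expected excess loss of the slot against $\theta^\star$ is $M$ times
that of the drawn step. Conditionally on all drawn steps, each copy runs on a
fixed sequence. Summing over the copies gives
$\E\rc_T\le4d_yM\rho+O(nM)$.
\end{proof}

Until Theorem~\ref{thm:upper} we take $d_y=1$, and $t$ counts rounds. Let
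$\Gamma_i=\{0,1/T,\dots,1\}^{d_i}$ and $\Gamma=\prod_i\Gamma_i$. Round the
measurements and the values of the maps toward zero to multiples of $1/T$.
Write $y_t$ for the rounded measurement, $a_{i,t}(\theta_i)$ for the rounded
value of $\phi_i(u_i(t),\theta_i)$, and
\[g_t(\theta)=\frac1N\sum_{i=1}^Na_{i,t}(\theta_i).\]
Rounding, and moving the comparator to $\Gamma$, change the excess loss by
$O(1)$. It thus suffices to compete with $g_t(\theta)$, $\theta\in\Gamma$, on
the outputs $y_t$.

The next lemma describes $\tau$ rounds of a local map by its values at
$O(B\tau)$ nodes.

\begin{lemma}[Compression of local maps]\label{lem:compress}
For each $i\ge2$ there is a family $\mathcal S_i$ of at most $T^C$ finitely
supported signed measures on $\Theta_i$, each of total variation at most $C$,
with the following property. Let $J$ be a set of $\tau\le T$ rounds. From its
inputs in $J$, agent $i$ can compute a description of at most $CB\tau\Lambda$
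bits. The description determines a set $X_J$ of at most $CB\tau$ nodes and,
for each $\theta\in\Gamma_i$, a measure $\lambda_{J,\theta}\in\mathcal S_i$
supported on $X_J$, such that
\begin{align}\label{eq:compress}
 \sum_{t\in J}\big(a_{i,t}(\theta)-\ip{\lambda_{J,\theta}}{a_{i,t}}\big)^2
 \le C\omega^2 .
\end{align}
The family $\mathcal S_i$ does not depend on the data.
\end{lemma}
\begin{proof}
Rounding changes each difference in \eqref{eq:compress} by $O(1/T)$. We may
therefore work with the unrounded functions $a_t=\phi_i(u_i(t),\cdot)$.

\emph{Case (H).} Divide $\Theta_i$ into $k^{d_i}\le CB\tau$ equal cubes, where
$k=\lceil(B\tau)^{1/d_i}\rceil$. On each cube use tensor Lagrange
interpolation with $q+1$ equally spaced nodes per axis. Let
$\lambda_{J,\theta}$ be the interpolation weights at $\theta$ in a cube that
contains $\theta$. These weights have bounded total variation and reproduce
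polynomials of degree $q$. By Taylor's theorem, each difference is at most
$Ck^{-s}\le C(B\tau)^{-\alpha}$, and \eqref{eq:omega} gives
\eqref{eq:compress}. There is one measure for each pair $(\tau,\theta)$, and
the description is empty.

\emph{Case (C).} Let $\mathcal S_i$ consist of the probability measures on
$\Gamma_i$ with at most $d_i+2$ atoms, whose masses are multiples of $1/T$.
Put
\[
 \gamma=\max\{(B\tau)^{-1/d},T^{-1/2}\},\qquad
 A(\theta)=\|\theta\|^2+\frac1\tau\sum_{t\in J}a_t(\theta).
\]
We use the theorem of Bronshtein and Ivanov \cite{bi}: for $0<\epsilon\le1$, a
convex body in a ball of radius $r$ in $\R^k$ is within Hausdorff distance
$\epsilon$ of a polytope with at most $C(k,r)\epsilon^{-(k-1)/2}$ vertices.
Apply it with $\epsilon=\gamma^2$ to
\[\mathcal K=\{(\theta,v):\theta\in\Theta_i,\ A(\theta)\le v\le d_i+2\}.\]
This gives at most $C\gamma^{-d_i}\le CB\tau$ vertices. Project each vertex
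onto $\mathcal K$ and round its first $d_i$ coordinates to a point
$\xi_k\in\Gamma_i$. Then raise its last coordinate by $O(1/T)$ to a multiple
$v_k$ of $1/T$ with $v_k\ge A(\xi_k)$. The list of the points $(\xi_k,v_k)$ is
the description.

Fix $\theta\in\Gamma_i$. As $1/T\le\gamma^2$, the point $(\theta,A(\theta))$ is
within $C\gamma^2$ of the convex hull of the list. By Carath\'eodory's theorem
and rounding, there are a constant $C_2$ and a probability vector $\lambda$
with at most $d_i+2$ nonzero entries, all multiples of $1/T$, such that
\[
 \Big\|\sum_k\lambda_k\xi_k-\theta\Big\|\le C_2\gamma^2,\qquad
 \sum_k\lambda_kv_k\le A(\theta)+C_2\gamma^2 .
\]
Among the vectors of this form that satisfy the first inequality, choose one
that minimizes $\sum_k\lambda_kv_k$, with a fixed rule for ties. It is
determined by the description and satisfies both inequalities. It defines
$\lambda=\lambda_{J,\theta}$.

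Let $e_t=\ip{\lambda}{a_t}-a_t(\theta)$ and
$e_0=\sum_k\lambda_k\|\xi_k\|^2-\|\theta\|^2$. The second inequality gives
$e_0+\tau^{-1}\sum_{t\in J}e_t\le C\gamma^2$. The first inequality, with
Jensen's inequality for $a_t$, gives
\[
 e_t\ge-C\gamma^2,\qquad
 e_0\ge\sum_k\lambda_k\|\xi_k-\theta\|^2-C\gamma^2 .
\]
Hence $\sum_{t\in J}|e_t|\le C\tau\gamma^2$ and
$\sum_k\lambda_k\|\xi_k-\theta\|^2\le C\gamma^2$. The last bound and the
Lipschitz property give $|e_t|\le C\gamma$. Therefore
\[\sum_{t\in J}e_t^2\le C\tau\gamma^3\le C\big(\tau(B\tau)^{-3/d}+1\big)
\le C\omega^2.\qedhere\]
\end{proof}

\section{Online Model Update Algorithm}\label{sec:alg}
The algorithm has two parts. The hub samples parameters from exponential
weights on $\Gamma$. The other agents add local corrections, which keep the
residual nearly orthogonal to every possible compression error.

\subsection{The Local Correction}
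A \emph{test} of agent $i\ge2$ is a tuple $(I,\theta,\lambda,D,\pm)$. Here
$I\subseteq\{1,\dots,T\}$ is an interval, $\theta\in\Gamma_i$ and
$\lambda\in\mathcal S_i$. The test watches the sequence
\begin{align}\label{eq:h}
 h_t=a_{i,t}(\theta)-\ip{\lambda}{a_{i,t}},
\end{align}
which always satisfies $\|h\|_I\le C\sqrt T$. The scale $D$ ranges over
$1/T,2/T,4/T,\dots$, up to the first value above this bound. There are at most
$T^C$ tests. The \emph{stake} of a test in round $t$ is
\[
 k_t=\begin{cases}\pm h_t/(8D),&\text{if }t\in I\text{ and }
 \|h\|_{I\cap[1,t]}\le D,\\ 0,&\text{otherwise.}\end{cases}
\]
Its \emph{capital} $\pi_0$ is initially the reciprocal of the number of tests
of agent $i$.

Let $c_{i,t}$ be the sum of $\pi_{t-1}k_t$ over the tests of agent $i$, rounded
to a multiple of $1/T$, and let $c_{1,t}=0$. Given the past, $c_{i,t}$ is a
function of $u_i(t)$ alone, which we denote by $c_{i,t}(\cdot)$. For a number
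$e_t\in[-2,2]$ specified below, set
\begin{align}\label{eq:filter}
 c_t=\frac1N\sum_ic_{i,t},\quad \bar c_t=\sat_2(c_t),\quad
 r_t=e_t-\bar c_t,\quad \pi_t=\pi_{t-1}(1+r_tk_t).
\end{align}

\begin{lemma}[Residual correlations]\label{lem:filter}
For every sequence $e_t\in[-2,2]$ of length at most $T$, we have $|r_t|\le4$,
$|c_{i,t}|\le CT$ and $\sum_tr_t\bar c_t\ge-5$. Moreover, for every interval
$I$ of rounds and every sequence \eqref{eq:h},
\begin{align}\label{eq:corr}
 \Big|\sum_{t\in I}r_th_t\Big|\le C\Lambda\big(\|h\|_I+1/T\big).
\end{align}
\end{lemma}
\begin{proof}
Clearly $|r_t|\le4$ and $|r_tk_t|\le1/2$, so all capitals are positive. If
$|c_t|\le2$, then $r_tc_t=r_t\bar c_t\le e_t^2/4\le1$. If $|c_t|>2$, then
$r_tc_t\le r_t\bar c_t\le0$. Let $P_t$ be the total capital of all agents
divided by $N$. Then $P_0\le1$ and $P_t\le P_{t-1}+r_tc_t+4/T$, so
\[0\le P_t\le5+\sum_{t'\le t}r_{t'}\bar c_{t'}\le5+T .\]
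This proves the bounds on $c_{i,t}$ and $\sum_tr_t\bar c_t$.

For \eqref{eq:corr}, take the smallest scale $D\ge\|h\|_I$, so that
$D\le2\|h\|_I+1/T$. The two tests with this scale have $k_t=\pm h_t/(8D)$
throughout $I$, and $\sum_tr_t^2k_t^2\le1/4$. Since $\ln(1+x)\ge x-x^2$ for
$|x|\le1/2$,
\[
 \pm\frac1{8D}\sum_{t\in I}r_th_t\le\ln\frac{N(T+5)}{\pi_0}+\frac14
 \le C\Lambda.\qedhere
\]
\end{proof}

\subsection{The Update at the Hub}
For a sufficiently large constant $C_0$, put
\begin{align}\label{eq:param}
 n=\lceil C_0\,\omega\Lambda^3\rceil,\qquad \Delta=40n,\qquad
 \eta=\frac1{12\Delta},\qquad m=\frac2\eta=960n .
\end{align}
We may assume $n\le T$, since otherwise the bounds below are trivial.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Online Input-Output Map Update with Sampled
Weights}
\smallskip\hrule\smallskip
\noindent Start with $R_0=Z_0=\widetilde Z_0=\ell_0=\nu_0=0$ and $W_0=1$ on
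$\Gamma$. For $b=1,2,\dots$:
\begin{enumerate}
\item The hub draws $n+m$ independent points from $p_b\propto W_{b-1}$. These
are a \emph{probe} $\vartheta_t$ for each $t\in I_b$ and \emph{particles}
$\zeta_1,\dots,\zeta_m$. Each agent is told its own components.
\item In round $t\in I_b$, agent $i$ uses the following model, with $\phi_i$
rounded as above:
\[\psi_{i,t}(\cdot)=\frac1m\sum_{k=1}^m\phi_i(\cdot,\zeta_{k,i})
+c_{i,t}(\cdot).\]
\item After round $t$, agent $i$ reports $a_{i,t}(\vartheta_{t,i})$,
$\sum_ka_{i,t}(\zeta_{k,i})$ and $c_{i,t}$. The hub computes
\[G_t=\frac1m\sum_kg_t(\zeta_k),\qquad F_t=G_t+\bar c_t,\qquad
e_t=y_t-g_t(\vartheta_t).\]
It returns $r_t$, and the agents update their capitals by \eqref{eq:filter}.
\item After the block, the hub announces independent fair signs $\sigma_b$
and $(\sigma'_t)_{t\in I_b}$. Put $z_t=\sigma_br_t+\sigma_t'$ and
$x_t(\theta)=g_t(\theta)-F_t$, and define
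\[R_b(\theta)=\sum_{t\le bn}r_tx_t(\theta),\qquad
Z_b(\theta)=\sum_{t\le bn}z_tx_t(\theta).\]
\item The hub forms an estimate $\widetilde Z_b$ of $Z_b$. At each $\theta$
with $|\widetilde Z_b-\ell_{b-1}|>4\Delta$ it makes a \emph{reset}:
$\ell_b=\widetilde Z_b$ and $\nu_b=\nu_{b-1}+1$. At all other points
$\ell_b=\ell_{b-1}$ and $\nu_b=\nu_{b-1}$. Define
\begin{align}\label{eq:weight}
 W_b=(3/4)^{\nu_b}\,e^{\eta R_b}\big(1-\eta^2(Z_b-\ell_b)^2\big).
\end{align}
\end{enumerate}
\hrule\medskip

The hub does not know the functions $R_b$, $Z_b$ and $W_b$.
Lemma~\ref{lem:impl} shows how it can still carry out steps 1 and 5. We first
bound the loss, assuming that it can.

\begin{lemma}[Excess loss]\label{lem:core}
Suppose that the draws in step 1 are exact. Suppose also that
$\widetilde Z_b$ is determined by the history through step 4 of block $b$, and
that $|\widetilde Z_b-Z_b|\le\Delta$ on $\Gamma$ always. Then the expected
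excess loss of Algorithm~1 against any $\theta^\star\in\Gamma$ is at most
$Cn\Lambda$.
\end{lemma}
\begin{proof}
An incomplete last block costs at most $4n$, so suppose that there are exactly
$\beta$ blocks. For $t\in I_b$, let $\bar g_t$ and $v_t$ be the mean and
variance of $g_t$ under $p_b$. Put
\[V=\sum_tv_t,\qquad S=\sum_tx_t(\theta^\star)^2 .\]
Given the earlier blocks, $r_t$ and $\bar c_t$ depend only on the probes of
the current block, and $\bar c_t$ only on those before round $t$. Both are
therefore conditionally independent of $G_t$, which has conditional mean
$\bar g_t$ and variance $v_t/m$. We prove three claims.

\medskip\noindent\textit{Claim 1: The expected excess loss is at most
$\E[2R_\beta(\theta^\star)-S+\eta V]$.}

\smallskip\noindent\textit{Proof.} As $|G_t|\le1$, the estimate is
$\sat_1(G_t+c_t)=\sat_1(F_t)$. Its loss is at most $(y_t-F_t)^2$. With
$x_t=x_t(\theta^\star)$,
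\[
 (y_t-F_t)^2-(y_t-g_t(\theta^\star))^2
 =2r_tx_t-x_t^2+2\big(g_t(\vartheta_t)-G_t\big)x_t .
\]
Average the last term first over $\vartheta_t$ and then over the particles.
Its expectation is $2\E(\bar g_t-G_t)^2=2\E v_t/m=\eta\E v_t$. Now sum over
$t$.\hfill$\diamond$

\medskip\noindent\textit{Claim 2:
$\eta\E R_\beta(\theta^\star)\le\ln|\Gamma|+5\eta-\frac{\eta^2}2\E V
+\big(1+\E\nu_\beta(\theta^\star)\big)\ln\frac43$.}

\smallskip\noindent\textit{Proof.} Write $\delta_b=R_b-R_{b-1}$. Since
$|x_t|\le4$ and $|z_t|\le5$, we have $|\eta\delta_b|\le1/30$ and
$|Z_b-Z_{b-1}|\le\Delta$. Step 5 ensures $|Z_b-\ell_b|\le5\Delta$ for all $b$.
Hence $|Z_b-\ell_{b-1}|\le6\Delta=1/(2\eta)$. So the last factor of
\eqref{eq:weight} lies in $[3/4,1]$, whether it is centered at $\ell_b$ or at
$\ell_{b-1}$. In particular the weights are positive, and a reset cannot
increase a weight:
\[W_b\le(3/4)^{\nu_{b-1}}e^{\eta R_b}\big(1-\eta^2(Z_b-\ell_{b-1})^2\big).\]
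Let $\E_\sigma$ denote expectation over the signs of block $b$. The increment
$Z_b-Z_{b-1}$ has mean zero under $\E_\sigma$, and
\begin{align}\label{eq:var}
 \E_\sigma(Z_b-Z_{b-1})^2=\delta_b^2+\|x\|_{I_b}^2\le17n\|x\|_{I_b}^2 .
\end{align}
Using $e^a(1-a^2)\le1+a$ and $e^a\ge1/2$ for $|a|\le1/30$, we get
\[
 \E_\sigma W_b
 \le W_{b-1}e^{\eta\delta_b}\big(1-\eta^2\delta_b^2-\eta^2\|x\|_{I_b}^2\big)
 \le W_{b-1}\Big(1+\eta\delta_b-\frac{\eta^2}2\|x\|_{I_b}^2\Big).
\]
Let $\overline W_b=\sum_\theta W_b(\theta)$. Under $p_b$, the function $x_t$
has mean $\bar g_t-G_t-\bar c_t$ and second moment at least $v_t$. By Jensen's
inequality,
\[
 \E_\sigma\ln\frac{\overline W_b}{\overline W_{b-1}}
 \le\sum_{t\in I_b}\Big(\eta r_t(\bar g_t-G_t)-\eta r_t\bar c_t
 -\frac{\eta^2}2v_t\Big).
\]
The first term has mean zero. Summing over $b$ and using
Lemma~\ref{lem:filter} gives
$\E\ln\overline W_\beta\le\ln|\Gamma|+5\eta-\frac{\eta^2}2\E V$. Finally,
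$\ln\overline W_\beta\ge\eta R_\beta(\theta^\star)
-(1+\nu_\beta(\theta^\star))\ln\frac43$.\hfill$\diamond$

\medskip\noindent\textit{Claim 3:
$\E\nu_\beta(\theta^\star)\le17n\,\E S/(4\Delta^2)$.}

\smallskip\noindent\textit{Proof.} The sequence $Z_b(\theta^\star)$ is a
bounded martingale, and the resets at $\theta^\star$ occur at stopping times.
From time $0$ or a reset to the next reset, $\widetilde Z$ moves by more than
$4\Delta$, so $Z$ moves by more than $2\Delta$. Martingale increments between
successive stopping times, truncated at $\beta$, are orthogonal. Thus
$4\Delta^2\E\nu_\beta(\theta^\star)\le\E Z_\beta(\theta^\star)^2$, which is at
most $17n\,\E S$ by \eqref{eq:var}.\hfill$\diamond$

\medskip
By \eqref{eq:param}, $\eta^{-1}\ln\frac43\cdot17n/(4\Delta^2)<1/2$. Claims 2
and 3 therefore give
\[2\E R_\beta(\theta^\star)\le\frac{2(\ln|\Gamma|+1)}\eta+10-\eta\E V+\E S .\]
When this is substituted in Claim 1, the terms in $S$ and $V$ cancel. Since
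$\ln|\Gamma|\le C\Lambda$, the lemma follows.
\end{proof}

\subsection{Distributed Implementation and Regret}

\begin{lemma}[Implementation]\label{lem:impl}
There is an $(n,C\Lambda^2)$-protocol that, with probability at least $1-2/T$,
makes the same estimates as a run of Algorithm~1 satisfying the hypotheses of
Lemma~\ref{lem:core}.
\end{lemma}
\begin{proof}
Every value or sum reported in step 3 or below is a multiple of $1/(NT^2)$
and has size at most $T^C$. It is sent exactly with $O(\Lambda)$ bits. Steps 3
and 4 thus fit the budget.

\emph{Reports.} Call a set $J$ of rounds \emph{dyadic of level $l$} if it
consists of the blocks $j-2^l+1,\dots,j$, where $2^l$ divides $j$. When $J$
ends, each agent $i\ge2$ prepares a report. It contains the description from
Lemma~\ref{lem:compress} and the sums
\[\sum_{t\in J}r_ta_{i,t}(\xi),\qquad\sum_{t\in J}z_ta_{i,t}(\xi)
\qquad(\xi\in X_J).\]
The report has at most $CB2^ln\Lambda$ bits. It is sent in $2^l$ equal pieces,
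after the blocks $j,\dots,j+2^l-1$. Each agent has at most one report of each
level in transit. So the reports take $O(n\Lambda^2)$ packets per block.

After block $b$, the report for $J$ is complete exactly when
$j\le b+1-2^l$. This includes every single block up to $b$. The maximal dyadic
sets with complete reports therefore partition the rounds so far. The parent
of a maximal set ends by block $j+2^l$ and is incomplete, which forces
$j>b+1-3\cdot2^l$. Hence the partition has at most two sets of each level, and
$O(\Lambda)$ sets in total.

\emph{Estimates.} Define $\widetilde R_b$ and $\widetilde Z_b$ like $R_b$ and
$Z_b$, with one change. For $i\ge2$ and $t$ in a set $J$ of the partition,
replace $a_{i,t}(\theta_i)$ by $\ip{\lambda_{J,\theta_i}}{a_{i,t}}$. The hub can
compute both functions from the reports, its own inputs, and the numbers
$r_t$, $z_t$, $F_t$.

Fix $i$, $J$ and $\theta_i$, and let $h$ be the sequence \eqref{eq:h} with
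$\lambda=\lambda_{J,\theta_i}$. It depends only on the data, and
$\|h\|_J\le C\omega$ by Lemma~\ref{lem:compress}. By \eqref{eq:corr},
$|\sum_{t\in J}r_th_t|\le C\Lambda\omega$ in every run. Next,
\[
 \sum_{t\in J}z_th_t=\sum_{b:I_b\subseteq J}\sigma_b\sum_{t\in I_b}r_th_t
 +\sum_{t\in J}\sigma_t'h_t .
\]
Each coefficient is known before its sign is drawn. By \eqref{eq:corr}, the
coefficient of $\sigma_b$ is bounded by the deterministic number
$C\Lambda(\|h\|_{I_b}+1/T)$. The squares of these bounds and of the $h_t$ sum
to at most $C\Lambda^2\omega^2$. Apply Azuma's inequality and a union bound
over the at most $T^C$ triples $(i,J,\theta_i)$. With probability at least
$1-1/T$, all these sums have size at most $C\Lambda^{3/2}\omega$.

None of these constants depends on $C_0$. Summing over the partition and
taking $C_0$ large gives $|\widetilde R_b-R_b|\le\Delta$ always. It also gives
$|\widetilde Z_b-Z_b|\le\Delta$ for all $b$ and $\theta$, with probability at
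least $1-1/T$.

\emph{Sampling.} The hub knows
$\widetilde W_b=(3/4)^{\nu_b}e^{\eta\widetilde R_b}$. While both error bounds
hold,
\[\tfrac23\le\tfrac34e^{-1/12}\le W_b/\widetilde W_b\le e^{1/12}\le2 .\]
The hub draws $\theta$ in proportion to $\widetilde W_b$ and sends $\theta_i$
to agent $i$. The agent returns $\sum_{t\le bn}r_ta_{i,t}(\theta_i)$ and
$\sum_{t\le bn}z_ta_{i,t}(\theta_i)$. The hub now knows $W_b(\theta)$ exactly.
It accepts $\theta$ with probability
$W_b(\theta)/(2\widetilde W_b(\theta))\ge1/3$ and announces the decision.
Accepted points are independent with law $p_{b+1}$. Allow $10(n+m)$ trials per
block, which take $O(n\Lambda)$ packets. By Hoeffding's inequality, fewer than
$n+m$ trials are accepted with probability at most $e^{-n}\le T^{-2}$.

\emph{Coupling.} Define an ideal run with the same random draws. In it the
number of trials is unlimited, and $\widetilde Z_b$ is replaced by $Z_b$
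wherever the two differ by more than $\Delta$. The ideal run satisfies the
hypotheses of Lemma~\ref{lem:core}, and the probability bounds above apply to
it. So with probability at least $1-2/T$ it needs neither an extra trial nor a
replacement, and then the protocol agrees with it. To define the protocol in
the remaining cases, truncate acceptance probabilities to $[0,1]$ and replace
missing samples by a fixed point of $\Gamma$. The packet budget holds in every
run.
\end{proof}

\begin{theorem}[Regret of Algorithm 1]\label{thm:upper}
Let Assumptions~\ref{as:data} and~\ref{as:class} hold. On every connected
graph, and for all $T\ge3$ and $B\ge1$, the network implementation of
Algorithm~1 satisfies
\[
 \E\rc_T\le C\Big(1+\sqrt T\,(BT)^{-\alpha}\Big)\ln^6T,
\]
where $\alpha=s/d$ under (H) and $\alpha=3/(2d)$ under (C). The constant $C$
does not depend on $T$, $B$ or the input sets.
\end{theorem}
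\begin{proof}
The total loss of a scalar run lies in $[0,4T]$. By Lemmas~\ref{lem:core}
and~\ref{lem:impl}, the protocol has expected excess loss at most
$Cn\Lambda+8$, plus $O(1)$ for rounding. Apply Lemma~\ref{lem:network} with
$Q=C\Lambda^2$ to get $\E\rc_T\le Cn\Lambda^3\le C\omega\Lambda^6$.
\end{proof}

\begin{remark}
The surrogate loss of \cite{kcw} is a multiple of
$\sum_i\|\phi_i(u_i(t),\theta_i)-(\widehat{\mathbf P}w)_i-y(t)\|^2$, with a
fixed matrix $\widehat{\mathbf P}$ and an auxiliary vector $w$. Restrict $w$ to
a box and append it to the hub's parameter. After rescaling, the surrogate is
the squared error of a model \eqref{eq:model} with $Nd_y$ outputs, the same
$d$, and the same type of regularity. So Theorem~\ref{thm:upper} gives the same
rate for that loss, with estimates of the form \eqref{eq:estimate} and a
constant that also depends on $\widehat{\mathbf P}$ and the box.
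\end{remark}

\section{A Lower Bound on the Regret}\label{sec:lower}
In the hard instance, the outputs of two agents cancel in most steps at one
hidden pair of parameters. Neither agent can detect the pair alone, and there
are more candidate pairs than bits to exchange.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a connected graph, the parameter and output dimensions, $s\ge1$ and
$L>0$. For all $T\ge3$ and $B\ge1$ there are maps $\phi_i$ satisfying (H), with
inputs of dimension $O(BT)$, such that the following holds. Every algorithm of
Section~\ref{sec:frame}, even one with shared randomness and knowledge of all
the maps, has
\[\E\rc_T\ge c\Big(1+\sqrt T\,(BT)^{-s/d}\Big)\]
on some data satisfying Assumption~\ref{as:data}. If $s\ge2$, the maps also
satisfy (C).
\end{theorem}
\begin{proof}
We use one output coordinate and set the others to zero. Let $\phi_i=0$ for
$i\ge3$, and let $\phi_1$ depend only on the first $d$ coordinates of its
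parameter.

\emph{The maps.} Put $K_0=2NBT+8$, $K=10^4K_0$ and
$\gamma=1/(15\lceil K^{1/d}\rceil)$. Choose
$\xi_{1,1},\dots,\xi_{1,K}\in[0.6,0.8]^d$ at mutual distances at least
$3\gamma$. Obtain $\xi_{2,j}$ by applying $x\mapsto\sqrt{1-x^2}$ to each
coordinate of $\xi_{1,j}$. This function maps $[0.6,0.8]$ to itself, with slope
at least $3/4$ in absolute value. So the points $\xi_{2,j}$ are more than
$2\gamma$ apart, and $\|\xi_{1,j}\|^2+\|\xi_{2,j}\|^2=d$.

Fix a smooth function $\chi$ supported in the unit ball, with $\chi(0)=1$. For
$i=1,2$ and $u\in\{\pm1\}^K$, define
\[
 \phi_i(u,\theta)=\kappa\Big(\|\theta\|^2-\frac d2\Big)
 +\kappa'\gamma^s\sum_{j=1}^Ku^j\chi\Big(\frac{\theta-\xi_{i,j}}\gamma\Big).
\]
The bumps have disjoint supports. Choose the constant $\kappa>0$ small, and
then $\kappa'>0$ much smaller. The maps are then bounded by $1$,
$L$-Lipschitz and $(s,L)$-H\"older. For $s\ge2$, the Hessian of the second term
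has norm at most $C\kappa'\gamma^{s-2}\le2\kappa$, so the maps are convex in
$\theta$. At the parameters $(\xi_{1,j},\xi_{2,j})$ the model output is
\[\varepsilon\,\frac{u_1^j+u_2^j}2,\qquad\text{where }
\varepsilon=\frac{2\kappa'\gamma^s}N\in\big[c(BT)^{-s/d},1\big].\]

If $\varepsilon\sqrt T<1/100$, a constant lower bound suffices. In that case use
instead $\phi_1=\kappa\theta_{1,1}$ and $\phi_2=0$, with fixed inputs. The
sequences $y\equiv0$ and $y\equiv\kappa/N$ are both fitted exactly. On one of
them the first estimate has expected loss at least $\kappa^2/(4N^2)$. From now
on we assume $\delta:=1/(100\varepsilon\sqrt T)\le1$.

\emph{The data.} Draw $j^\star$ uniformly from $\{1,\dots,K\}$. Given
$j^\star$, the steps are independent. All input coordinates are independent
fair signs, with one exception: $u_2^{j^\star}(t)$ equals $u_1^{j^\star}(t)$
with probability $\delta$, and equals $-u_1^{j^\star}(t)$ otherwise. Given the
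inputs, $y(t)\in\{\pm1\}$ has mean
\[\bar y_t=\varepsilon\big(u_1^{j^\star}(t)+u_2^{j^\star}(t)\big)/2 .\]
Comparing with the parameters $(\xi_{1,j^\star},\xi_{2,j^\star})$ gives
\begin{align}\label{eq:lowsum}
 \E\rc_T\ge\sum_{t=1}^T\E(\widehat y(t)-\bar y_t)^2 .
\end{align}

Fix $t$. Condition on the shared randomness, on $y(1),\dots,y(t-1)$, and on the
event $\bar y_t\ne0$, which has probability $\delta$. The index $j^\star$ stays
uniform, and $\bar y_t=\varepsilon\varsigma$ with the fair sign
$\varsigma=u_1^{j^\star}(t)$. Let $X_j,X'_j\in\{\pm1\}^T$ list the $j$th input
coordinate of agents $1$ and $2$ over time. Given $j^\star$, the vectors
$X_{j^\star}$ and $X'_{j^\star}$ have the same marginal law $\mu$. It is a
product law, with mean $\varepsilon\delta y(t')$ at each time $t'<t$ and mean
zero at the other times. All other vectors are independent and uniform. A sign
with mean $a$ has relative entropy at most $a^2$ from a fair sign. By Pinsker's
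inequality,
\begin{align}\label{eq:pinsker}
 \mathrm{TV}(\mu\otimes\mu,\text{uniform})\le\varepsilon\delta\sqrt T=1/100 .
\end{align}

\emph{Two parties.} Regard agent $1$ as one party and all other agents as the
second. We may give each party all its inputs in advance. Before step $t$ they
exchange at most $2NBT$ bits. The estimate is $\sat_1(o_1+o_2)$, where party
$k$ knows the real number $o_k$. Call the experiment in which all $X_j$, $X'_j$
are independent and uniform, with the same past measurements, the
\emph{null experiment}. In it, $o_1$ and $o_2$ are independent given the
transcript.

For each transcript, choose seven quantiles of the null conditional law of
$o_1$, so that each open interval they cut out has probability at most $1/8$.
These points and intervals form at most $15$ cells. Extend the protocol by
letting the parties announce the cells of $o_1$ and $-o_2$, using four bits
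each. Put $A=0$ if both lie in the same open interval. Otherwise the cells
determine whether $o_1+o_2\ge0$; put $A=1$ if so and $A=-1$ if not. The extended
transcript has at most $K_0$ bits and determines $A$. Its null law $\Pi_0$
satisfies $\Pi_0(A=0)\le1/8$. If $A=-\varsigma$, then
$|\widehat y(t)-\bar y_t|\ge\varepsilon$.

\emph{The transcript says little about the hidden pair.} Let $\Pi^j_{x,x'}$ be
the law of the transcript when $(X_j,X'_j)=(x,x')$ and the other vectors are
uniform. Let $H$ be the Hellinger distance, with
$H^2(P,P')=1-\sum\sqrt{PP'}$. It satisfies $H\le1$,
$\mathrm{TV}\le\sqrt2H$ and $H^2\le\mathrm{KL}$. In the null experiment the $K$
pairs are independent, so their mutual informations with the transcript sum to
at most $K_0$. Hence
\[\frac1K\sum_j\E_{(x,x')\text{ uniform}}H(\Pi^j_{x,x'},\Pi_0)
\le\sqrt{K_0/K}=1/100 .\]
By \eqref{eq:pinsker}, the same average under $\mu\otimes\mu$ is at most $1/50$.

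The other vectors act as private randomness of the two parties. The
probability of each transcript under $\Pi^j_{x,x'}$ is therefore a function of
$x$ times a function of $x'$. This gives the cut-and-paste identity
\cite{bjks}
\[H(\Pi^j_{x,x'},\Pi^j_{w,w'})=H(\Pi^j_{x,w'},\Pi^j_{w,x'}).\]
By the triangle inequality,
\[
 H(\Pi^j_{x,x'},\Pi_0)\le H(\Pi^j_{x,w'},\Pi_0)+H(\Pi^j_{w,x'},\Pi_0)
 +H(\Pi^j_{w,w'},\Pi_0).
\]
Let $(x,x')$ have the true joint law of the hidden pair, and draw $(w,w')$
independently from $\mu\otimes\mu$. Each of the three pairs on the right has
law $\mu\otimes\mu$. Averaging over $j^\star$ as well, we obtain
\[\E\,\mathrm{TV}\big(\Pi^{j^\star}_{X_{j^\star},X'_{j^\star}},\Pi_0\big)
\le3\sqrt2/50 .\]
A transcript drawn from $\Pi_0$ independently of $\varsigma$ has
$A=-\varsigma$ with probability at least $7/16$. The true transcript thus has
$A=-\varsigma$ with probability at least $7/16-3\sqrt2/50>1/3$.

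Removing the conditioning, each term of \eqref{eq:lowsum} is at least
$\delta\varepsilon^2/3$. So $\E\rc_T\ge\varepsilon\sqrt T/300$ for the random
data, and hence for some fixed sequence. Since $\varepsilon\sqrt T\ge1/100$, the
theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax expected
regret over the class (H), with unrestricted input sets, is
$1+\sqrt T(BT)^{-s/d}$ up to a factor $O(\ln^6T)$. For $s\ge2$ the same holds
for its convex members.

\begin{remark}
The large input dimension serves only to give each agent private information.
If $\phi_i$ is known to agent $i$ alone, the sign vectors can be built into
$\phi_i$, and the input can be the scalar $u_i(t)=t$. The proof is unchanged,
because it already gives the parties their inputs in advance. The hard maps
then depend on the algorithm.
\end{remark}

\section{Application Example}\label{sec:example}
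The voltage model in \cite{kcw} uses, for each measured voltage, the local map
\[\phi_i(u_i,(b_i,c_i))=\frac{b_i-\sqrt{b_i^2-4(c_i-u_i)}}2,\]
where $u_i$ is the apparent power at bus $i$. Suppose that inputs and
measurements are bounded and fixed in advance. Suppose also that the
parameters lie in a box on which the discriminant stays above a positive
constant. After rescaling, each output coordinate satisfies (H) with $s=1$ and
$d=2$. Theorem~\ref{thm:upper}, applied to each coordinate, gives
$\E\rc_T=O(\ln^6T)$ with one bit per link and step. Neither convexity nor
persistent excitation is needed.

Richer local models behave differently. With six parameters per agent and
fixed $B$, the minimax regret is $T^{1/3}$ for Lipschitz maps, $T^{1/6}$ for
maps with Lipschitz gradients, and $1$ for $s\ge3$, each up to logarithmic
factors.

\section{Conclusion}\label{sec:concl}
For bounded data fixed in advance, we determined the minimax expected regret
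of online model updates with H\"older-smooth local maps, up to logarithmic
factors, as a function of the horizon and the link capacity. The exponent
depends on the smoothness and on the second largest local parameter dimension,
and it is always below $1/2$. For convex Lipschitz maps and fixed $B$, we
placed the exponent between $\max\{0,\frac12-\frac2d\}$ and
$\max\{0,\frac12-\frac3{2d}\}$. Its exact value for $d\ge4$ remains open. It is
also open whether these rates can be attained efficiently, or in closed loop
with a controller that uses the randomized local models.

\end{document}
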